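\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Statistical Error Estimate\\
of the XI-PINN Method for Moving Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended interface physics-informed neural network (XI-PINN) method of Bi,
Deng and Zhu solves parabolic moving interface problems by minimizing a sampled
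residual. Its main theorem bounds the difference between the sampled and the
continuous loss, uniformly over a class of networks. In this paper, we prove this
bound from the fundamental theorem of calculus and the variance of a sample mean.
No Rademacher complexity, covering number or exponential inequality is needed,
and the logarithmic factor disappears. The proof also determines for which data
the bound is true. Integrability of the fourth power is sufficient, whereas square
integrability, which the original statement assumes, is not. The obstruction does
not depend on the network, so the estimate of the total error remains valid for
square-integrable data.
\end{abstract}

\noindent\textbf{Key words.} Moving interface, PINNs, statistical error,
Koksma--Hlawka inequality

\section{Introduction}\label{sec1}
Diffusion through two materials with a moving common boundary leads to equations
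whose coefficients jump across a time-dependent surface. Physics-informed neural
networks (PINNs)~\cite{RPK} are attractive for such equations because they need
only sample points and no mesh. The price is a sampling error, which has to be
controlled for all admissible networks at once.

Suppose that a bounded domain $\Omega\subset\R^d$ is divided at each time
$t\in[0,T]$ into $\Omega^+(t)$ and $\Omega^-(t)$ by an interface $\Gamma(t)$, whose
unit normal $\mathbf n$ points into $\Omega^+(t)$. The model problem is
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_tu-\nabla\cdot(\beta\nabla u)&=f &&\text{in }\Omega^\pm(t),\\
u&=g &&\text{on }\partial\Omega,\\
u(\cdot,0)&=u_0 &&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
together with
\begin{equation}\label{eq:jump}
[u]_{\Gamma(t)}=0,\qquad [\beta\nabla u\cdot\mathbf n]_{\Gamma(t)}=h_N .
\end{equation}
Here $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm(t)$, and a bracket is
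the trace from $\Omega^+(t)$ minus the trace from $\Omega^-(t)$.

Bi, Deng and Zhu~\cite{BDZ} proposed the XI-PINN method for this problem. The
result that they single out as their main theoretical contribution
\cite[Theorem~3.6]{BDZ} compares the continuous loss $\cL$ with its Monte Carlo
version $\cL^d$, formed from $N_1,\dots,N_4$ interior, boundary, initial and
interface points. It states that, with probability at least $(1-\delta)^4$,
\begin{equation}\label{eq:BDZ}
\sup_{v\in\cH}|\cL^d(v)-\cL(v)|\le C_\delta\sum_{i=1}^4
\frac{\log^{1/2}N_i+1}{\sqrt{N_i}},
\end{equation}
where $\cH$ is the network class and $C_\delta$ is independent of the $N_i$.

The proof in~\cite{BDZ} combines a Rademacher generalization bound, the
contraction principle, Lipschitz estimates in the network parameters, a covering
number bound and Dudley's entropy integral. This is the usual scheme
(see~\cite{HJZ} and the recent survey~\cite{JWYZ}). The shortest alternative known
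to us applies Hoeffding's inequality on a finite net of parameters; see Cucker and
Smale~\cite{CS} and, for PINNs, De~Ryck and Mishra~\cite{DM}. It still requires
the Lipschitz estimates, a covering, an exponential tail bound and bounded data.
Chaining with brackets removes the logarithm and allows unbounded
data~\cite[Chapter~19]{vdV}, at the cost of a longer argument. Hashimoto and
Iwata~\cite{HI} avoid coverings for variational PINNs, but their bound diverges in
the limit of pointwise collocation.

In this work, we use the fact that a network is a smooth function of its
\emph{input}. The part of the loss that depends on the network is a finite sum of
integrals of a fixed rough weight times a smooth function. Every smooth function
is an integral of the same family of indicator functions. It therefore suffices to
control the sampling error of the weighted indicators \emph{on average}, and this
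is a variance computation. The approach has the following features:
\begin{itemize}
\item[(1)] The proof consists of one short lemma and the expansion of a square
(Section~\ref{sec3.1}). It gives the optimal rate $\sum_iN_i^{-1/2}$.
\item[(2)] It proves \eqref{eq:BDZ} for all data for which \eqref{eq:BDZ} is true.
Some qualification is unavoidable: \cite{BDZ} states the bound for $L^2$ data, its
proof needs bounded data, and the statement is false for general $L^2$ data
(Example~\ref{ex1}). We show that \eqref{eq:BDZ} holds if and only if it holds for
the single network $v=0$. In particular, it holds for $L^4$ data.
\item[(3)] The contribution of $v=0$ cancels in the total error, so the a priori
estimate holds with the rate $\sum_iN_i^{-1/2}$ under the $L^2$ assumptions
of~\cite{BDZ}.
\end{itemize}

The representation by indicators is classical. It is the Hlawka--Zaremba identity
behind the Koksma--Hlawka inequality, and the variance computation is that of the
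mean square discrepancy of random points (see~\cite{DP}). The same mechanism gives
the standard bound for balls in kernel spaces~\cite{BM}. Brandolini et
al.~\cite{BCGT} moved a discontinuous factor of the integrand into the
discrepancy, and Aistleitner and Dick~\cite{AD} treated general measures. The
closest work on networks is that of Fu and Wang~\cite{FW}. They apply the
Koksma--Hlawka inequality uniformly over a class of smooth networks for the deep
Ritz method with quasi-Monte Carlo points, while treating random points by
Rademacher complexity. Our contribution is to observe that a weighted form of the
identity, used in the extended input space of XI-PINN, handles the random points,
the moving interface and the rough data in one step.

Section~\ref{sec2} describes the method and the assumptions. Section~\ref{sec3}
contains the proof, followed by two supplements on which the proof does not
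depend. Section~\ref{sec4} gives examples that show sharpness, and
Section~\ref{sec5} concludes.

\section{Extended Interface PINN Method}\label{sec2}
We work in the setting of \cite[Section~3]{BDZ}. The boundary $\partial\Omega$ is
Lipschitz, and $\Gamma(t)$ is a smooth closed hypersurface moving inside $\Omega$.
Put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The data satisfy
\begin{equation}\label{eq:data}
f\in L^2(Q),\quad g\in H^{2,1}(\Sigma),\quad u_0\in H^1(\Omega),\quad
h_N\in L^2(0,T;L^2(\Gamma(t))).
\end{equation}
As in~\cite{BDZ}, the condition on $g$ is taken to mean that $\partial_tg$ and the
spatial derivatives $\partial_{\bm x}^\gamma g$, $|\gamma|\le2$, are given
functions in $L^2(\Sigma)$.

\subsection{DNNs}
Let $m=d+2$. A deep neural network (DNN) of depth $L$ is a function
\[
v_\theta=\mathbf T^L\circ\sigma\circ\mathbf T^{L-1}\circ\cdots\circ\sigma\circ
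\mathbf T^1:\R^m\to\R,
\]
where the maps $\mathbf T^l$ are affine, $\theta$ lists their coefficients, and
$\sigma$ acts on each component. The class $\cH$ consists of the networks of depth
$L$ and width at most $W$ that have at most $N_\theta$ nonzero parameters, all in
$[-B_\theta,B_\theta]$. The choice $\theta=0$ shows that $0\in\cH$.

This class is taken in~\cite{BDZ} from~\cite{HJZ}, and both papers use
$\sigma=\tanh$. The main proof applies to every $\sigma\in C^{d+4}(\R)$.
Section~\ref{sec3.2} covers less regular activations.

\subsection{EVT}
Let $\phi\in C^2(\overline Q)$ be a level set function, so that $\phi=0$ on
$\Gamma(t)$ and $\pm\phi>0$ in $\Omega^\pm(t)$. The extended variable technique
(EVT)~\cite{TLHL} supplies $z=|\phi|$ to the network as an additional input. Thus
$u$ is approximated by
\[
u_v=v\circ Y,\qquad Y(\bm s)=(\bm s,z(\bm s))\in\R^m,\qquad \bm s=(\bm x,t).
\]
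In $\Omega^\pm(t)$ we have $z=\pm\phi$. Hence, on each side of the interface, the
derivatives of $z$ of order at most two are bounded.

\subsection{XI-PINN}
The loss involves four sets $D_i$, each with a finite measure $\mu_i$ and a finite
list $\cR_i$ of scalar residuals:
\[
\begin{array}{c|l|l|l}
i&D_i&\mathrm d\mu_i&\text{residuals } r(v),\ r\in\cR_i\\ \hline
1&Q&\mathrm d\bm x\,\mathrm dt&\partial_tu_v-\beta\Delta u_v-f\\
2&\Sigma&\mathrm dS\,\mathrm dt&
\partial_t(u_v-g),\quad\partial_{\bm x}^\gamma(u_v-g)\ \ (|\gamma|\le2)\\
3&\Omega\times\{0\}&\mathrm d\bm x&
\partial_{\bm x}^\gamma(u_v-u_0)\ \ (|\gamma|\le1)\\
4&\{(\bm x,t):\bm x\in\Gamma(t)\}&\mathrm dS\,\mathrm dt&
{[\beta\nabla u_v\cdot\mathbf n]_{\Gamma(t)}}-h_N
\end{array}
\]
Write $|D_i|=\mu_i(D_i)$, and draw independent points $\bm s_{ij}\in D_i$,
$1\le j\le N_i$, with law $\mu_i/|D_i|$. The two losses in \eqref{eq:BDZ} are
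\begin{equation}\label{eq:loss}
\cL(v)=\sum_{i=1}^4\sum_{r\in\cR_i}\int_{D_i}r(v)^2\,\mathrm d\mu_i,\qquad
\cL^d(v)=\sum_{i=1}^4\sum_{r\in\cR_i}\frac{|D_i|}{N_i}\sum_{j=1}^{N_i}
r(v)(\bm s_{ij})^2 .
\end{equation}

By the chain rule, every $r\in\cR_i$ has the form
\begin{equation}\label{eq:form}
r(v)=\sum_{|\alpha|\le2}a_\alpha\,(\partial^\alpha v)\circ Y-b,\qquad
a_\alpha\in L^\infty(D_i),\quad b\in L^2(D_i),
\end{equation}
where $\alpha$ is a multi-index in $m$ variables and $a_\alpha,b$ do not depend on
$v$. Indeed, the $a_\alpha$ are polynomials in $\beta^\pm$, $\mathbf n$ and the
one-sided derivatives of $z$. For instance, with the derivatives of $v$ evaluated
at $Y$,
\begin{align*}
\partial_tu_v-\beta\Delta u_v&=v_t+z_tv_z-\beta\bigl(\Delta_{\bm x}v
+2\nabla z\cdot\nabla_{\bm x}v_z+|\nabla z|^2v_{zz}+v_z\Delta z\bigr),\\
[\beta\nabla u_v\cdot\mathbf n]_{\Gamma(t)}&=(\beta^+-\beta^-)\,\mathbf n\cdot
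\nabla_{\bm x}v+(\beta^++\beta^-)(\mathbf n\cdot\nabla\phi)\,v_z .
\end{align*}
The functions $b$ are $f$, $h_N$ and the listed derivatives of $g$ and $u_0$. We
say that \emph{the data are in $L^p$} if all of them are, and we fix Borel
representatives. Section~\ref{sec3.1} uses nothing about the equation except
\eqref{eq:form}.

\section{Error analysis}\label{sec3}
The notation $A\lesssim B$ means $A\le CB$ with a deterministic constant $C$ that
is independent of the $N_i$, of $\delta$ and of the particular network. For a
random variable $X$ we put $\|X\|_{\PP}=(\E X^2)^{1/2}$. We also set
\[
\cG(v)=\cL^d(v)-\cL(v),\qquad \rho=\sum_{i=1}^4N_i^{-1/2},\qquad
e_i(h)=\frac{|D_i|}{N_i}\sum_{j=1}^{N_i}h(\bm s_{ij})-\int_{D_i}h\,\mathrm d\mu_i .
\]
Thus $\cG(v)=\sum_i\sum_{r\in\cR_i}e_i(r(v)^2)$. The variable $e_i(h)$ has mean
zero, and variances of independent variables add. Hence
\begin{equation}\label{eq:var}
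\|e_i(h)\|_{\PP}\le|D_i|^{1/2}\|h\|_{L^2(D_i)}\,N_i^{-1/2}.
\end{equation}

\subsection{Statistical error of the XI-PINN method}\label{sec3.1}
Fix a closed cube $K\subset\R^m$ and a smooth function $\eta$, supported in $K$,
that equals $1$ on $Y(\overline Q)$. We first show that one random variable
controls the sampling error of all smooth functions against a given weight.

\begin{lemma}\label{lem:key}
For each $w\in L^2(D_i)$ there is a random variable $R_w$ with
$\|R_w\|_{\PP}\lesssim\|w\|_{L^2(D_i)}N_i^{-1/2}$ such that
\[
|e_i(w\cdot F\circ Y)|\lesssim\|F\|_{C^m(K)}\,R_w
\qquad\text{for all }F\in C^m(\R^m).
\]
\end{lemma}

\begin{proof}
Write $\xi\le y$ if $\xi_k\le y_k$ for every $k$. Applying the fundamental theorem
of calculus to $\eta F$, once in each variable, gives
\[
F(Y(\bm s))=\int_K\partial_1\cdots\partial_m(\eta F)(\xi)\,
\one_{\{\xi\le Y(\bm s)\}}\,\mathrm d\xi .
\]
Multiply by $w(\bm s)$ and apply $e_i$. By Fubini's theorem,
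\[
e_i(w\cdot F\circ Y)=\int_K\partial_1\cdots\partial_m(\eta F)(\xi)\,
e_i\bigl(w\one_{\{\xi\le Y\}}\bigr)\,\mathrm d\xi .
\]
So we may take $R_w=\int_K|e_i(w\one_{\{\xi\le Y\}})|\,\mathrm d\xi$. The
Cauchy--Schwarz inequality and \eqref{eq:var} yield
\[
\E R_w^2\le|K|\int_K\E\bigl[e_i(w\one_{\{\xi\le Y\}})^2\bigr]\,\mathrm d\xi
\le|K|^2|D_i|\,\|w\|_{L^2(D_i)}^2N_i^{-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:data}, $\phi\in C^2(\overline Q)$ and $\sigma\in C^{d+4}(\R)$, and
let $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:centered}
\sup_{v\in\cH}|\cG(v)-\cG(0)|\lesssim\delta^{-1/2}\sum_{i=1}^4N_i^{-1/2}.
\end{equation}
If the data are in $L^4$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{v\in\cH}|\cL^d(v)-\cL(v)|\lesssim\delta^{-1/2}\sum_{i=1}^4N_i^{-1/2}.
\end{equation}
\end{theorem}

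\begin{proof}
For each of the finitely many choices of layer sizes, and for $|\alpha|\le m+2$,
the function $\partial^\alpha v_\theta(y)$ is continuous in $(\theta,y)$. By
compactness, $M=\sup_{v\in\cH}\|v\|_{C^{m+2}(K)}$ is finite. For $r\in\cR_i$,
squaring \eqref{eq:form} gives
\[
r(v)^2-r(0)^2=\sum_{|\alpha|,|\alpha'|\le2}a_\alpha a_{\alpha'}\,
(\partial^\alpha v\,\partial^{\alpha'}v)\circ Y
-\sum_{|\alpha|\le2}2a_\alpha b\,(\partial^\alpha v)\circ Y .
\]
Each term is of the form $w\cdot F\circ Y$, where $w\in L^2(D_i)$ does not depend
on $v$ and $\|F\|_{C^m(K)}\lesssim M+M^2$. Summing Lemma~\ref{lem:key} over the
finitely many terms of all the residuals, we obtain
\begin{equation}\label{eq:moment}
\sup_{v\in\cH}|\cG(v)-\cG(0)|\lesssim(M+M^2)\sum_wR_w,\qquad
\Bigl\|\sum_wR_w\Bigr\|_{\PP}\lesssim\rho .
\end{equation}
Chebyshev's inequality, $\PP(|X|>\delta^{-1/2}\|X\|_{\PP})\le\delta$, now gives
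\eqref{eq:centered}.

Finally, $\cG(0)$ is the sum of the variables $e_i(b^2)$. If the data are in
$L^4$, then \eqref{eq:var} gives $\|\cG(0)\|_{\PP}\lesssim\rho$. Adding $|\cG(0)|$
to the first inequality in \eqref{eq:moment} before applying Chebyshev's
inequality proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:iff}
Since $1-\delta\ge(1-\delta)^4$, estimate \eqref{eq:main} implies \eqref{eq:BDZ}.
For arbitrary data satisfying \eqref{eq:data}, we have
\[
|\cG(0)|\le\sup_{v\in\cH}|\cG(v)|\le|\cG(0)|+\sup_{v\in\cH}|\cG(v)-\cG(0)| .
\]
By \eqref{eq:centered}, the bound \eqref{eq:BDZ} therefore holds for every
$\delta$ if and only if it does so with $\cH$ replaced by $\{0\}$.
\end{remark}

\begin{remark}
The dependence on $\delta$ is not specified in \cite[Theorem~3.6]{BDZ}. For
bounded data it can be made logarithmic. McDiarmid's inequality~\cite{McD} states
that if changing the $k$-th of several independent variables changes a function
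$X$ of them by at most $c_k$, then
$\PP(X>\E X+\tau)\le\exp(-2\tau^2/\sum_kc_k^2)$. For $X=\sup_\cH|\cG|$ and a point
of $D_i$ we have $c_k\lesssim N_i^{-1}$, so $\sum_kc_k^2\lesssim\rho^2$. The proof
above gives $\E X\lesssim\rho$. Thus $\delta^{-1/2}$ in \eqref{eq:main} may be
replaced by $1+\log^{1/2}(1/\delta)$.
\end{remark}

\begin{remark}
The class $\cH$ enters the constant only through $M$. For $\sigma=\tanh$ and
$B_\theta\ge1$, the chain rule and induction on $l$ bound the derivatives of order
$k\ge1$ of the $l$-th layer by $c_{k,l}(WB_\theta)^{kl}$. Hence
$M\le c_{d,L}(WB_\theta)^{(d+4)L}$. At fixed depth the constant is polynomial in
$W$ and $B_\theta$, as it is in the covering proofs, although here the degree
grows with $d$.
\end{remark}

\subsection{Activations of low regularity}\label{sec3.2}
Theorem~\ref{thm:main} covers the networks used in~\cite{BDZ}. The statement there
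does not name the activation, however, and its proof uses only that the residuals
are Lipschitz in $\theta$. For completeness we treat this generality too; it
includes $\sigma(x)=\max(x,0)^3$. We differentiate in $\theta$ instead of the
input and use two standard facts on a cube $\Theta\subset\R^P$, with $q=P+1$.
\begin{itemize}
\item Morrey's inequality~\cite[Section~5.6.2]{Evans}: every Lipschitz function
$Z$ satisfies $|Z(\theta)-Z(\theta')|\le C_\Theta\|\nabla Z\|_{L^q(\Theta)}$ for
$\theta,\theta'\in\Theta$.
\item The variance inequality in $L^q$~\cite{DGVW}: independent centered random
elements $X_j$ of $L^q(\Theta)$ satisfy
$\E\|\sum_jX_j\|_{L^q}^2\le C_q\sum_j\E\|X_j\|_{L^q}^2$.
\end{itemize}
The use of a Sobolev inequality in the parameter is a known device in statistics
(see, e.g.,~\cite{Yoshida}).

\begin{proposition}\label{prop:rough}
Theorem~\ref{thm:main} remains true if, instead of $\sigma\in C^{d+4}(\R)$, we
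assume that $\sigma\in C^2(\R)$ and that each $r(v_\theta)(\bm s)$ is Lipschitz in
$\theta$ on bounded sets, uniformly in $\bm s$. This is the case whenever
$\sigma''$ is locally Lipschitz.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{eq:form}, since sums, products and
compositions of locally Lipschitz functions are locally Lipschitz. Fix the layer
sizes, the parameter cube $\Theta=[-B_\theta,B_\theta]^P$ and $r\in\cR_i$. The
function $h_\theta(\bm s)=r(v_\theta)(\bm s)^2-b(\bm s)^2$ vanishes at $\theta=0$,
and its Lipschitz constant in $\theta$ is $\lesssim1+|b(\bm s)|$, which is in
$L^2(D_i)$. Let $Z(\theta)=e_i(h_\theta)$. By Fubini's theorem its weak
derivatives are $\partial_{\theta_k}Z=e_i(\partial_{\theta_k}h_\theta)$. Each of
them is the mean of $N_i$ independent centered elements of $L^q(\Theta)$ whose
second moments are $\lesssim1$. As $Z(0)=0$, the two facts give
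\[
\E\sup_\Theta|Z|^2\lesssim\E\|\nabla Z\|_{L^q(\Theta)}^2\lesssim N_i^{-1}.
\]
Summing over the residuals and the layer sizes, we get
$\|\sup_\cH|\cG-\cG(0)|\|_{\PP}\lesssim\rho$. This replaces \eqref{eq:moment}, and
the rest of the proof is unchanged.
\end{proof}

\subsection{Total error}\label{sec3.3}
We now show that \eqref{eq:centered} is all that the a priori estimate needs. Let
$u\in L^2(0,T;H^1(\Omega))$, with $u'\in L^2(0,T;H^{-1}(\Omega))$, be the weak
solution of \eqref{eq:pde}--\eqref{eq:jump}. It has boundary value $g$ and initial
value $u_0$, and
\begin{equation}\label{eq:weak}
\langle u',\psi\rangle+(\beta\nabla u,\nabla\psi)_\Omega
=(f,\psi)_\Omega-(h_N,\psi)_{\Gamma(t)},\qquad\psi\in H_0^1(\Omega).
\end{equation}
We take the trace inequality
$\|\psi\|_{L^2(\Gamma(t))}\lesssim\|\psi\|_{H^1(\Omega)}$ to be uniform in $t$, as
it is for a smoothly moving interface. Let $I$ be the range of $z$ and
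$\widetilde Q=Q\times I$. As in \cite[Theorem~3.2]{BDZ}, we suppose that
$u=\widetilde u\circ Y$ for some $\widetilde u\in H^4(\widetilde Q)$ with
$\cL(\widetilde u)=0$. The following deterministic estimates are those
of~\cite{BDZ}; we include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:det}
For $v\in\cH$ we have
$\|u-u_v\|_{L^2(0,T;H^1(\Omega))}^2\lesssim\cL(v)
\lesssim\|v-\widetilde u\|_{H^4(\widetilde Q)}^2$.
\end{lemma}

\begin{proof}
By Green's formula in $\Omega^\pm(t)$, the error $u_v-u$ satisfies \eqref{eq:weak}
with $f$ and $h_N$ replaced by the interior and interface residuals $r_1$ and
$r_4$. In each Lipschitz chart of $\partial\Omega$, extend $(u_v-g)|_\Sigma$ as a
constant in the graph direction, and join the extensions with a partition of
unity. This gives $\lambda\in H^1(Q)$ with $\lambda=u_v-g$ on $\Sigma$ and
$\|\lambda\|_{H^1(Q)}^2\lesssim\|u_v-g\|_{H^1(\Sigma)}^2\lesssim\cL(v)$. Test the
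error equation with $\psi=u_v-u-\lambda$. The Poincar\'e, trace and Young
inequalities give, with unmarked norms in $L^2(\Omega)$,
\[
\frac{\mathrm d}{\mathrm dt}\|\psi\|^2+\min(\beta^+,\beta^-)\|\nabla\psi\|^2
\lesssim\|r_1\|^2+\|r_4\|_{L^2(\Gamma(t))}^2+\|\partial_t\lambda\|^2
+\|\nabla\lambda\|^2 .
\]
Moreover,
$\|\psi(0)\|^2\lesssim\|u_v(0)-u_0\|^2+\|\lambda\|_{H^1(Q)}^2\lesssim\cL(v)$.
Integration in time proves the first inequality.

For smooth $F$, the Sobolev inequality on the interval $I$, followed for $i\ge2$
by the trace inequality from $Q$ to $D_i$, gives
\[
\int_{D_i}|F\circ Y|^2\,\mathrm d\mu_i\lesssim\int_I\int_{D_i}
\bigl(|F|^2+|\partial_mF|^2\bigr)(\bm s,\zeta)\,\mathrm d\mu_i(\bm s)\,
\mathrm d\zeta\lesssim\|F\|_{H^2(\widetilde Q)}^2 .
\]
By density this extends to $F\in H^2(\widetilde Q)$, which also gives
$r(\widetilde u)$ its meaning. Since $r(v)=r(v)-r(\widetilde u)$, the second
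inequality follows from \eqref{eq:form} with
$F=\partial^\alpha(v-\widetilde u)$.
\end{proof}

\begin{theorem}\label{thm:total}
Under these assumptions and those of Theorem~\ref{thm:main}, with data only in
$L^2$, the following holds with probability at least $1-\delta$. Every
$\widehat v\in\cH$, and in particular the trained network, satisfies
\[
\|u-u_{\widehat v}\|_{L^2(0,T;H^1(\Omega))}^2\lesssim
\inf_{v\in\cH}\|v-\widetilde u\|_{H^4(\widetilde Q)}^2
+\delta^{-1/2}\sum_{i=1}^4N_i^{-1/2}
+\Bigl(\cL^d(\widehat v)-\inf_{\cH}\cL^d\Bigr).
\]
\end{theorem}

\begin{proof}
For every $v\in\cH$,
\begin{align*}
\cL(\widehat v)&=\cL(v)+\bigl(\cG(v)-\cG(\widehat v)\bigr)
+\bigl(\cL^d(\widehat v)-\cL^d(v)\bigr)\\
&\le\cL(v)+2\sup_\cH|\cG-\cG(0)|+\Bigl(\cL^d(\widehat v)-\inf_\cH\cL^d\Bigr).
\end{align*}
Apply Lemma~\ref{lem:det} and \eqref{eq:centered}, and take the infimum over $v$.
\end{proof}

\section{Examples}\label{sec4}
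Two examples show that the exponent $4$ and the rate in \eqref{eq:main} are both
sharp. In each of them $T=1$, $N_1=\dots=N_4=N$, and $g$, $u_0$, $h_N$ vanish, so
that the initial and boundary data are compatible. The time coordinates
$t_1,\dots,t_N$ of the interior points are independent and uniform on $(0,1)$.

\begin{example}\label{ex1}
Given $2\le p<4$, choose $a$ with $1/2<a<2/p$ and let $f(\bm x,t)=t^{-a/2}$. Then
the data are in $L^p$, and
\[
\cG(0)=|\Omega|\Bigl(\frac1N\sum_{j=1}^Nt_j^{-a}-\frac1{1-a}\Bigr).
\]
Let $N\ge2$ and $\tau=N^{-1}\log N$. The probability that no $t_j$ lies in
$(0,\tau)$ is $(1-\tau)^N\le1/N$. Otherwise, condition on the first index $J$ with
$t_J<\tau$ and on all $t_j$ with $j\ne J$. Then $t_J$ is uniform on $(0,\tau)$. The
inequality $|\cG(0)|\le|\Omega|\varepsilon$ confines $t_J^{-a}$ to an interval of
length $2N\varepsilon$, and the derivative of $t^{-a}$ has modulus at least
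$a\tau^{-a-1}$ on $(0,\tau)$. Consequently
\[
\PP\bigl(|\cG(0)|\le|\Omega|\varepsilon\bigr)\le\frac1N+\frac{2N\varepsilon\tau^a}{a}
=\frac1N+\frac2a\,\varepsilon N^{1-a}\log^aN .
\]
For $\varepsilon=C(\log^{1/2}N+1)N^{-1/2}$ this tends to zero, whatever the
constant $C$, because $a>1/2$. Since $0\in\cH$, the probability of \eqref{eq:BDZ}
tends to zero as well. Thus \eqref{eq:BDZ} cannot be proved from \eqref{eq:data}
alone. The proof in~\cite{BDZ} uses boundedness when it applies the Rademacher
bound and when it treats $x\mapsto x^2$ as a Lipschitz function of the residual.
\end{example}

\begin{example}\label{ex2}
Let $f(\bm x,t)=t^{1/2}$. Then $\cG(0)=|\Omega|(N^{-1}\sum_jt_j-1/2)$. By the
central limit theorem, $\sqrt N\,\cG(0)$ converges in law to a centered Gaussian of
variance $|\Omega|^2/12$. Hence the rate in \eqref{eq:main} cannot be improved,
even for bounded data.
\end{example}

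\section{Conclusion}\label{sec5}
We have derived the statistical error estimate of the XI-PINN method from an
integral identity and a variance bound. The interface and the data enter only
through fixed weights and the map $Y$, neither of which is differentiated in
Lemma~\ref{lem:key}. The only part of the sampling error that needs more than
square integrability is independent of the network, and it has no effect on the
total error.

Since the proof of Theorem~\ref{thm:main} uses only \eqref{eq:form}, it also
applies when the extended variable is the indicator of a subdomain, as
in~\cite{BDZ} for solutions that jump across the interface. It does not address
problems in which the interface is learned from the same sample points, because
the weights then depend on the sample.

\end{document}
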